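# Hidden Faces and Sensor Placement for Cone-Invariant Systems against Multiple Cone-Preserving Undetectable Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An undetectable attack on a cone-invariant system reproduces an attack-free output while keeping the state in the cone. Chen et al. gave sufficient conditions for one sensor to defeat one such attack of real exponential form. This paper treats any number of attack channels, carrying signals of either sign. For a stable system over any proper cone, all undetectable attacks of exponential order leave the state integrable if and only if no real nonnegative zero has a state direction in the cone. If the cone is semialgebraic, or there is one channel, a geometric test gives protection with no growth restriction on the attack: the cone should have no nonzero *hidden face*. This test is necessary and sufficient when the plant may have unknown bounded dissipation. It is also exact for the nominal plant in the cases of one channel, positive systems attacked at their nodes, and ellipsoidal cones. Consequently, any $m$ sensors protect a stable positive system on an $m$-connected digraph against cone-preserving attacks on any $m$ nodes, for all edge weights. Under a rank condition, $k$ sensors protect a stable Lyapunov equation against such attacks on any $2k-1$ noise intensities.

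## 1. Introduction

Power grids, distribution networks and teams of agents are operated through communication links that an intruder may use to reach the actuators. The most troublesome intrusions are those that the sensors cannot tell from normal operation. For linear time-invariant systems, these undetectable attacks are the inputs that excite the zero dynamics [2]. They can be removed by changing the system, for instance by adding sensors [3]. Since sensors are costly, one asks how few are needed and where they should go. Graph-theoretic answers are known for almost all values of the system parameters [4, 5].

In many systems the state cannot leave a convex cone: levels and populations are nonnegative, and covariances are positive semidefinite. Chen, Wei, Chen, Sandberg, Johansson and Chen [1] used this structure for defense. In their model, an undetectable attack must also keep the state in the cone. Their main theorem concerns a stable system with one attack channel and a signal $e^{s_0t}d_0$ with real $s_0\ge0$. Such an attack is excluded by a coordinate sensor in the interior of the dual cone or, if the system matrix is irreducible, anywhere in the dual cone. For several channels they state a rank condition, which requires at least as many sensors as attacks. They leave multiple attacks over general cones to future work [1, Section 6].

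The difficulty with several channels is that one can cancel the trace of another. Recent impact bounds for positive networks [6] assume nonnegative attack signals, for which no cancellation occurs. Integral inequalities for trajectories in a general cone are characterized in [7], either with a terminal storage term or for trajectories assumed to be integrable. Here the signals have arbitrary sign, and integrability is the conclusion sought.

The paper proceeds as follows. Section 2 collects preliminaries. Section 3 shows, for every proper cone, that an exponential growth rate not seen at the output must be a real zero with a state direction in the cone. Section 4 contains the main result, Theorem 4.3. For semialgebraic cones and any number of channels, or any cone and one channel, it characterizes by faces the placements that bound every cone-preserving attack, robustly to dissipation. With one channel it turns the theorem of [1] into a necessary and sufficient condition, valid for all waveforms. Sections 5 and 6 evaluate the test for multi-agent systems and dynamic covariance systems. Section 7 gives examples that show the gain over the rank condition and the limits of the results. Section 8 concludes.

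## 2. Mathematical Preliminaries

### 2.1. Convex Cones

Throughout, $\mathcal K\subset\mathbb R^n$ is a proper cone: it is closed, convex and pointed, and has nonempty interior. Its dual is $\mathcal K^*$, and $x\preceq x'$ means $x'-x\in\mathcal K$.

Fix $q\in\operatorname{int}\mathcal K^*$. We use the norm whose unit ball is the convex hull of $\pm\{x\in\mathcal K:q^\top x=1\}$. It equals $q^\top x$ on $\mathcal K$, so

$$\Big\|\int w(t)x(t)\,dt\Big\|=\int w(t)\|x(t)\|\,dt\qquad\text{if } w\ge0,\ x(t)\in\mathcal K. \tag{2.1}$$

As $\mathcal K$ is closed and pointed, there is $c_0>0$ such that

$$\operatorname{dist}(u,\mathcal K)+\operatorname{dist}(-u,\mathcal K)\ge c_0\|u\|,\qquad u\in\mathbb R^n. \tag{2.2}$$

A *face* is a convex subcone $\mathcal F$ such that $0\preceq x'\preceq x\in\mathcal F$ implies $x'\in\mathcal F$. The smallest face containing $\zeta\in\mathcal K$ is

$$\mathcal F(\zeta)=\{x:\ 0\preceq x\preceq s\zeta\text{ for some }s\ge0\}.$$

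A face $\mathcal F$ equals $\mathcal F(\zeta)$ exactly when $\zeta$ lies in its relative interior $\operatorname{ri}\mathcal F$. See [8] for background.

A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities, and a function is semialgebraic if its graph is. Polyhedral, positive semidefinite and ellipsoidal cones are semialgebraic, as are their products. We need two facts [9, Sections 2.2 and 2.6]. A set defined from semialgebraic sets by a first-order formula is semialgebraic. A semialgebraic function $f$ on $[1,\infty)$ satisfies $|f(s)|\le s^L$ for some integer $L$ and all large $s$.

### 2.2. Matrices

A matrix $A$ is *cross-positive* if $p^\top Ax\ge0$ whenever $x\in\mathcal K$, $p\in\mathcal K^*$ and $p^\top x=0$. Equivalently, $e^{At}\mathcal K\subset\mathcal K$ for $t\ge0$ [10]. Let $\mu$ be the largest real part of an eigenvalue of $A$. We call $A$ *stable* if $\mu<0$. For cross-positive $A$ and $s>\mu$, the resolvent

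$$R(s)=(sI-A)^{-1}=\int_0^\infty e^{-st}e^{At}\,dt \tag{2.3}$$

maps $\mathcal K$ into itself. A cross-positive matrix is *irreducible* if it has no eigenvector on the boundary of $\mathcal K$.

**Lemma 2.1** ([10]; [1, Sections 2.2 and 4.2]). *If $A$ is cross-positive and irreducible, then $A^\top p=\mu p$ for some $p\in\operatorname{int}\mathcal K^*$, and $R(s)$ maps $\mathcal K\setminus\{0\}$ into $\operatorname{int}\mathcal K$ for every $s>\mu$.*

### 2.3. Cone-Invariant Systems

We study

$$\dot x=Ax+Bd,\qquad y=Cx, \tag{2.4}$$

where $A$ is cross-positive, the columns $b_1,\dots,b_m$ of $B$ lie in $\mathcal K\setminus\{0\}$, and the rows $c_1^\top,\dots,c_l^\top$ of $C$ satisfy $c_j\in\mathcal K^*$. The $b_i$ are the attack channels and the $c_j$ are the sensors. They need not be coordinate vectors. The attack $d$ is any locally integrable signal.

## 3. Undetectable Attacks

We adopt the notion of undetectability of [1, Section 3].

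**Definition 3.1.** An attack is *undetectable* if $x(t)\in\mathcal K$ and $y(t)=Ce^{At}\tilde x_0$ for all $t\ge0$ and some $\tilde x_0\in\mathbb R^n$.

In [1], oscillating attacks are set aside by requiring $d\ge0$. However, a state starting inside $\mathcal K$ can remain there under an input that changes sign, so we impose no sign condition.

The *growth rate* of a signal $f$ is

$$\sigma(f)=\inf\Big\{\alpha\in\mathbb R:\int_0^\infty e^{-\alpha t}\|f(t)\|\,dt<\infty\Big\}\in[-\infty,\infty].$$

An attack is of *exponential order* if $\sigma(d)<\infty$. In that case $\sigma(x)<\infty$ as well.

**Definition 3.2.** A real number $s_0$ is a *cone zero* if some $\zeta\in\mathcal K\setminus\{0\}$ satisfies $C\zeta=0$ and $(s_0I-A)\zeta\in\operatorname{Im}B$. The set of cone zeros is denoted by $\mathcal Z$.

The set $\mathcal Z$ is closed, because $\zeta$ can be normalized.

**Theorem 3.3.** *Let $\mathcal K$ be any proper cone.*

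1. *If a solution of (2.4) stays in $\mathcal K$ and $\sigma(y)<\sigma(x)<\infty$, then $\sigma(x)\in\mathcal Z$.*
2. *Let $A$ be stable. The state is integrable on $[0,\infty)$ under every undetectable attack of exponential order if and only if $\mathcal Z\cap[0,\infty)=\emptyset$.*

*Proof.* Put $\sigma=\sigma(x)$ and suppose that $\sigma\notin\mathcal Z$. Let $P$ be a linear map with kernel $\operatorname{Im}B$. By compactness, there is $a>0$ with

$$\|\zeta\|\le a\big(\|P(\sigma I-A)\zeta\|+\|C\zeta\|\big),\qquad\zeta\in\mathcal K. \tag{3.1}$$

Choose $\varepsilon>0$ such that $a\|P\|\varepsilon\le\frac12$ and $\sigma-\varepsilon>\sigma(y)$. For $T>0$, set

$$w(t)=\exp\big(-\sigma t+\varepsilon\min\{t,\,2T-t\}\big).$$

Then $w(0)=1$ and $|\dot w+\sigma w|\le\varepsilon w$. Since $w$ is a multiple of $e^{-(\sigma+\varepsilon)t}$ for $t\ge T$, the integral $\zeta=\int_0^\infty wx\,dt\in\mathcal K$ converges absolutely.

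The function $wPx$ and its derivative $\dot wPx+wPAx$ are integrable, so $wPx\to0$. Integrating the derivative gives

$$P(\sigma I-A)\zeta=Px(0)+P\int_0^\infty(\dot w+\sigma w)x\,dt.$$

By (2.1), the last term has norm at most $\|P\|\varepsilon\|\zeta\|$. Hence (3.1) yields

$$\int_0^Te^{-(\sigma-\varepsilon)t}\|x\|\,dt\le\|\zeta\|\le2a\Big(\|Px(0)\|+\int_0^\infty e^{-(\sigma-\varepsilon)t}\|y\|\,dt\Big).$$

The right side is finite and independent of $T$. Thus $\sigma(x)\le\sigma-\varepsilon$, a contradiction. This proves part 1.

An undetectable attack has $\sigma(y)\le\mu$. Whenever $\sigma(x)<\infty$, part 1 therefore gives

$$\sigma(x)\le\max\{\mu,\ \sup\mathcal Z\}. \tag{3.2}$$

This bound is negative if $A$ is stable and $\mathcal Z\cap[0,\infty)=\emptyset$.

Conversely, let $s_0\ge0$ be a cone zero, with $(s_0I-A)\zeta=Bd_0$. For any $\tilde x_0\in\mathcal K$, the attack $d=e^{s_0t}d_0$ with state $x=e^{At}\tilde x_0+e^{s_0t}\zeta$ is undetectable, and $x$ is not integrable. ∎

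Part 1 is in the spirit of Landau's theorem that the Laplace transform of a nonnegative function is singular at its abscissa of convergence [13]. Cone zeros are eigenvalues of a convex process, a notion used for controllability and stabilizability in [11, 12]. Example 7.4 shows that the growth assumption in Theorem 3.3 cannot be dropped. The next section removes it by means of a stronger, geometric condition.

## 4. Sensor Placement

In Sections 4.1 and 4.2, the matrix $A$ is stable.

### 4.1. Protection and Hidden Faces

**Definition 4.1.** The placement $C$ is *successful* if $\int_0^\infty\|x\|\,dt<\infty$ under every undetectable attack.

Success also forces $p^\top x(t)\to0$ for every $p\perp\operatorname{Im}B$, since this function and its derivative are then integrable. For one channel, Corollary 4.6 shows that Definition 4.1 is equivalent to the notion of success in [1].

**Definition 4.2.** A face $\mathcal F$ of $\mathcal K$ is *hidden* if $\mathcal F\subset\ker C$ and $A\zeta\in\mathcal F+\operatorname{Im}B$ for some $\zeta\in\operatorname{ri}\mathcal F$.

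The set $\mathcal K\cap\ker C$ is a face, because $c_j\in\mathcal K^*$. Hence a nonzero hidden face exists if and only if there are $\zeta$, $d\in\mathbb R^m$ and $s\ge0$ such that

$$\zeta\in\mathcal K\setminus\{0\},\qquad C\zeta=0,\qquad 0\preceq A\zeta+Bd\preceq s\zeta. \tag{4.1}$$

The number $s$ in (4.1) can always be increased. Every nonnegative cone zero gives a solution of (4.1).

There is a largest hidden face $\mathcal F_\star$, and it can be found without a search over frequencies. Set $\mathcal F_0=\mathcal K\cap\ker C$. Given $\mathcal F_k$, pick $\zeta_k$ in the relative interior of the convex cone

$$\mathcal Q_k=\{\zeta\in\mathcal F_k:\ A\zeta\in\mathcal F_k+\operatorname{Im}B\}.$$

Let $\mathcal F_{k+1}=\mathcal F(\zeta_k)$, which is the smallest face containing $\mathcal Q_k$. The faces decrease, so $\mathcal F_{k+1}=\mathcal F_k$ for some $k\le n$. That face is hidden, as $\zeta_k$ shows. If a hidden face lies in $\mathcal F_k$, then its point $\zeta$ from Definition 4.2 lies in $\mathcal Q_k$, so the face lies in $\mathcal F_{k+1}$. The recursion therefore ends at $\mathcal F_\star$. It is modeled on the controlled invariant subspace algorithm [14] and on facial reduction [15].

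### 4.2. Sensor Placement Strategy

To allow for unmodeled losses, we also consider

$$\dot x=Ax+Bd-v,\qquad y=Cx,\qquad 0\preceq v(t)\preceq\kappa x(t), \tag{4.2}$$

with $v$ measurable. For a positive system, this means that each node leaks at an unknown rate between $0$ and $\kappa$. The nominal plant is the case $\kappa=0$.

**Theorem 4.3.** *Let (2.4) be stable, and assume that $\mathcal K$ is semialgebraic or that $m=1$. The following statements are equivalent.*

*(i) $\mathcal F_\star=\{0\}$.*

*(ii) For every $\kappa\ge0$ there are $\gamma,N>0$ such that, for all $T\ge0$ and $0<\tau\le1$, every solution of (4.2) lying in $\mathcal K$ on $[0,T+\tau]$ satisfies*

$$\int_0^T\|x\|\,dt\le\frac{\gamma}{\tau^N}\Big(\|x(0)\|+\int_0^{T+\tau}\|y\|\,dt\Big). \tag{4.3}$$

*(iii) For every $\kappa\ge0$, every solution of (4.2) that stays in $\mathcal K$ and has $y\equiv0$ is integrable.*

*If they hold, the placement is successful, and every undetectable attack satisfies $\sigma(x)\le\max\{\mu,\sup\mathcal Z\}<0$.*

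*Conversely, success for the nominal plant implies (i) in each of these cases:*

- *(a) $m=1$;*
- *(b) $\mathcal K=\mathbb R^n_+$ and the $b_i$ are distinct coordinate vectors;*
- *(c) $\mathcal K\cap\ker C$ has dimension at most one, as happens for an ellipsoidal cone with $C\ne0$.*

The constants in (4.3) depend neither on the horizon nor on the attack. The estimate also covers attacks that merely keep the output below an alarm threshold.

The proof rests on two lemmas.

**Lemma 4.4.** *If $\zeta\in\mathcal K\setminus\{0\}$ and $C\zeta=0$, then $A\zeta\notin\mathcal K$. Consequently, every solution of (4.1) has $d_i>0$ for some $i$.*

*Proof.* If $A\zeta\in\mathcal K$, then $-\zeta=R(0)A\zeta\in\mathcal K$, contrary to pointedness. If $d\le0$ in (4.1), then $A\zeta\succeq-Bd\succeq0$. ∎

**Lemma 4.5.** *Under the assumptions of Theorem 4.3, let $\mathcal F_\star=\{0\}$. There are $a>0$ and an integer $L\ge1$ such that*

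$$\|\zeta\|\le as^L\big(\|C\zeta\|+\operatorname{dist}(u,\mathcal K)+\operatorname{dist}(s\zeta-u,\mathcal K)\big) \tag{4.4}$$

*for all $s\ge1$, $\zeta\in\mathcal K$ and $u\in A\zeta+\operatorname{Im}B$.*

*Proof.* Suppose first that $\mathcal K$ is semialgebraic. By equivalence of norms, we may use Euclidean norms in this case. Let $\phi(s)$ be the infimum of the bracket in (4.4) over $\zeta\in\mathcal K$ with $\|\zeta\|=1$ and $u\in A\zeta+\operatorname{Im}B$.

By (2.2), the bracket is at least $c_0\|u\|-s$, so the infimum is attained. It is positive, since (4.1) has no solution. The function $\phi$ is nonincreasing, because adding an element of $\mathcal K$ to a vector cannot increase its distance from $\mathcal K$. It is also semialgebraic. Hence $1/\phi(s)\le as^L$ on $[1,\infty)$, and (4.4) follows by homogeneity.

Now let $m=1$ and $B=b$, with $\mathcal K$ arbitrary. If $CR(s)b=0$ for some $s\ge1$, then $\zeta=R(s)b$ and $d=1$ solve (4.1). Thus, with $c=\sum_jc_j$, the rational function $g(s)=c^\top R(s)b$ is positive on $[1,\infty)$. It follows that $g(s)\ge a_1s^{-n}$ there, for some $a_1>0$.

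Write $u=A\zeta+bd$ and $d^+=\max\{d,0\}$. Choose $\eta_1,\eta_2$ of least norm such that

$$u+\eta_1\in\mathcal K,\qquad s\zeta-u+\eta_2\in\mathcal K.$$

Applying $c^\top R(s)$ to the second vector gives $d\,g(s)\le c^\top\zeta+c^\top R(s)\eta_2$. Since $R(s)$ is bounded on $[1,\infty)$, we obtain

$$d^+\le a_2s^n\big(\|C\zeta\|+\|\eta_2\|\big).$$

The first inclusion gives $A\zeta+bd^++\eta_1\in\mathcal K$, so $\operatorname{dist}(A\zeta,\mathcal K)\le d^+\|b\|+\|\eta_1\|$. Finally, Lemma 4.4 and compactness give

$$\|\zeta\|\le a_3\big(\|C\zeta\|+\operatorname{dist}(A\zeta,\mathcal K)\big),\qquad\zeta\in\mathcal K.$$

These three inequalities imply (4.4) with $L=n$. ∎

*Proof of Theorem 4.3.* **(i) ⇒ (ii).** We average the trajectory against a weight that is cut off at rate $s$. The cutoff error is exponentially small in $s$, while Lemma 4.5 loses only a power of $s$. Put

$$W(t)=\int_0^t\|x\|\,dt',\qquad E=\|x(0)\|+\int_0^{T+\tau}\|y\|\,dt.$$

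Let $s\ge1$, $0<\delta\le1$ and $0\le t_0\le T+\tau-\delta$. Define $w=1$ on $[0,t_0]$, $w=0$ after $t_0+\delta$, and

$$w(t)=\frac{e^{-s(t-t_0)}-e^{-s\delta}}{1-e^{-s\delta}},\qquad t_0\le t\le t_0+\delta.$$

With $\rho=s/(e^{s\delta}-1)$, we have almost everywhere

$$0\le-\dot w\le sw+\rho\,\mathbf 1_{[t_0,t_0+\delta]}. \tag{4.5}$$

Set $\zeta=\int wx\,dt$ and $u=A\zeta+B\int wd\,dt$. Multiplying (4.2) by $w$ and integrating by parts gives

$$u=-x(0)+\int(-\dot w)x\,dt+\int wv\,dt.$$

By (4.5) and the bounds on $v$,

$$-x(0)\preceq u\preceq(s+\kappa)\zeta+\rho\int_{t_0}^{t_0+\delta}x\,dt.$$

Therefore $\operatorname{dist}(u,\mathcal K)\le\|x(0)\|$ and $\operatorname{dist}((s+\kappa)\zeta-u,\mathcal K)\le\rho W(t_0+\delta)$. Also $C\zeta=\int wy\,dt$, and $W(t_0)\le\|\zeta\|$ by (2.1). Lemma 4.5, applied at $s+\kappa$, yields

$$W(t_0)\le\bar as^LE+\frac{\bar as^{L+1}}{e^{s\delta}-1}\,W(t_0+\delta),\qquad\bar a=a(1+\kappa)^L.$$

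Take $s=\lambda\delta^{-2}$ with $\lambda\ge1$. Then $(s\delta)^2=\lambda s$, so $e^{s\delta}-1\ge(\lambda s)^{L+1}/(2L+2)!$. Fix $\lambda$ so large that

$$\bar a\,(2L+2)!\,\lambda^{-L-1}\le\theta:=\tfrac12\,4^{-L}.$$

For all admissible $t_0$ and $\delta$, we now have

$$W(t_0)\le\bar a\lambda^L\delta^{-2L}E+\theta\,W(t_0+\delta). \tag{4.6}$$

The last term is removed by the iteration of Giaquinta and Giusti [16]. Apply (4.6) at the points $t_j=T+\tau(1-2^{-j})$, with $\delta_j=\tau2^{-j-1}$. After $k$ steps,

$$W(T)\le\bar a\lambda^L(2/\tau)^{2L}E\sum_{j<k}2^{-j}+\theta^kW(T+\tau).$$

Since $W(T+\tau)$ is finite, letting $k\to\infty$ proves (4.3) with $N=2L$ and $\gamma=2\bar a(4\lambda)^L$.

**(ii) ⇒ (iii).** Take $\tau=1$ and let $T\to\infty$.

**(iii) ⇒ (i).** Suppose that (4.1) has a solution. The constant signals $x\equiv\zeta$, $d$ and $v\equiv A\zeta+Bd$ solve (4.2) with $\kappa=s$. The output vanishes, and the state is not integrable.

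**Success.** The output of an undetectable attack is integrable. By (4.3) with $\kappa=0$, so is the state. Thus $\sigma(x)<\infty$, and (3.2) applies. Its right side is negative because (i) excludes nonnegative cone zeros.

**The converse.** Let $(\zeta,d,s)$ solve (4.1), with $s\ge1$. In each case we find a nonnegative cone zero, which rules out success by Theorem 3.3.

(a) Lemma 4.4 gives $d>0$. From $(sI-A)\zeta\succeq bd$ we get $\zeta\succeq dR(s)b\succeq0$. Hence $CR(s)b=0$, and $s$ is a cone zero.

(b) Let $J$ be the set of attacked coordinates and $\mathcal U$ the support of $\zeta$. Index $d$ by $J$. The off-diagonal entries $a_{jk}$ of $A$ are nonnegative, and $A\zeta+Bd$ vanishes outside $\mathcal U$. Hence

$$a_{jk}=0\qquad\text{for }k\in\mathcal U,\ j\notin\mathcal U\cup J. \tag{4.7}$$

Choose $i\in J$ with $d_i>0$. Then $i\in\mathcal U$, since otherwise $0=(A\zeta)_i+d_i>0$. For any sufficiently large $s_0>0$, extend $(s_0I-A_{\mathcal U\mathcal U})^{-1}e_i$ by zeros to a vector $\zeta'\in\mathbb R^n_+\setminus\{0\}$. By (4.7), $(s_0I-A)\zeta'$ is supported in $J$. Moreover, $C$ vanishes on all vectors supported in $\mathcal U$. So $s_0$ is a cone zero.

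(c) Here $\mathcal F(\zeta)$ is a ray, so $A\zeta+Bd=s_0\zeta$ for some $s_0\ge0$. ∎

The extra time $\tau$ is needed in general. If $m=1$, $Cb=0$, $x(0)=0$ and $d\equiv1$, then $\int_0^T\|x\|\,dt$ has order $T^2$ as $T\to0$, whereas $\int_0^T\|y\|\,dt=O(T^3)$.

For one channel, the theorem determines all successful sensors.

**Corollary 4.6.** *Let $A$ be stable, $\mathcal K$ any proper cone, $b\in\mathcal K\setminus\{0\}$ and $c\in\mathcal K^*$. The following are equivalent:*

1. *the sensor $c$ is successful against all undetectable attacks through $b$;*
2. *$c^\top R(s)b\ne0$ for all real $s\ge0$;*
3. *$c^\top A^{-1}b\ne0$.*

*In that case (4.3) holds, and $x(t)$ tends to zero exponentially under every undetectable attack. The conditions hold for all $c\in\operatorname{int}\mathcal K^*$, and for all $c\in\mathcal K^*\setminus\{0\}$ if $A$ is irreducible.*

*Proof.* Since $c^\top e^{At}b\ge0$, formula (2.3) shows that $c^\top R(s)b$ vanishes either for all $s\ge0$ or for none. In the first case there are nonnegative cone zeros. In the second, the proof of (a) shows that (4.1) has no solution. This proves the equivalence and (4.3). The last assertion follows from $R(0)b\in\mathcal K\setminus\{0\}$ and Lemma 2.1.

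For the decay, let $r\ge1$ be least with $c^\top A^{r-1}b\ne0$. Differentiating $c^\top x=c^\top e^{At}\tilde x_0$ a total of $r$ times expresses $d$, almost everywhere, linearly in $x$ and $e^{At}\tilde x_0$. Thus $x$ is an exponential polynomial. Being integrable, it decays exponentially. ∎

Statement 2 is the notion of success in [1]. Hence the last sentence of the corollary contains the main theorem of that paper.

### 4.3. Marginally Stable Systems

**Theorem 4.7.** *Let $A$ be irreducible with $\mu=0$, and let $C\ne0$. Assume that $\mathcal K$ is semialgebraic or $m=1$. Then (i)–(iii) of Theorem 4.3 remain equivalent, and they imply*

$$\sup_{T\ge1}\frac1T\int_0^T\|x\|\,dt<\infty$$

*under every undetectable attack. If $m=1$, they always hold.*

*Proof.* The proof of the equivalence used stability only through Lemma 4.4 and the properties of $R(s)$ for $s\ge1$. The latter persist when $\mu=0$.

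To recover Lemma 4.4, take $p\in\operatorname{int}\mathcal K^*$ with $p^\top A=0$. If $\zeta\in\mathcal K\setminus\{0\}$ and $A\zeta\in\mathcal K$, then $p^\top A\zeta=0$ forces $A\zeta=0$. Irreducibility gives $\zeta\in\operatorname{int}\mathcal K$, so $C\zeta\ne0$.

The identity $p^\top e^{At}=p^\top$ shows that attack-free trajectories in $\mathcal K$ are bounded. Since $\mathcal K$ spans $\mathbb R^n$, so is $e^{At}$. Thus an undetectable attack has bounded output, and (4.3) bounds the averages.

If $m=1$, a solution of (4.1) would give $CR(s)b=0$, as in case (a). This is impossible because $R(s)b\in\operatorname{int}\mathcal K$. ∎

## 5. Multi-Agent Systems

Consider agents indexed by a finite set $\mathcal V$, with dynamics

$$\dot x_j=A_{jj}x_j+\sum_{k\ne j}A_{jk}x_k+b_jd_j,\qquad y_j=c_j^\top x_j. \tag{5.1}$$

Agent $j$ has a semialgebraic proper cone $\mathcal K_j$, over which $A_{jj}$ is cross-positive and irreducible. We assume $A_{jk}\mathcal K_k\subset\mathcal K_j$ for $k\ne j$, as well as $b_j\in\mathcal K_j\setminus\{0\}$ and $c_j\in\mathcal K_j^*\setminus\{0\}$. The network is then cone-invariant over $\mathcal K=\prod_j\mathcal K_j$.

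Its digraph has an edge $k\to j$ when $A_{jk}\ne0$. The attacked agents form a nonempty set $J$, with $d_j=0$ outside $J$. The measured agents form a set $S$.

The case of *scalar agents*, $\mathcal K_j=\mathbb R_+$, covers all positive systems with nodal attacks and sensors. It includes first-order consensus with nonnegative states. There $A$ is minus a Laplacian, so it is irreducible with $\mu=0$ when the digraph is strongly connected.

**Theorem 5.1.** *Let the matrix $A$ of (5.1) be stable, or irreducible with $\mu=0$. Suppose that every $i\in J$ has a path to $S$, possibly of length zero, that meets $J$ only in $i$. Then $\mathcal F_\star=\{0\}$, and (4.3) holds.*

*For scalar agents the path condition is also necessary. If it fails, there are undetectable attacks of arbitrarily large growth rate.*

*Proof.* Suppose that (4.1) has a solution, and increase $s$ beyond the real parts of the eigenvalues of all $A_{jj}$. For every $j$,

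$$(sI-A_{jj})\zeta_j\succeq\sum_{k\ne j}A_{jk}\zeta_k+b_jd_j. \tag{5.2}$$

Lemma 4.4, which holds under either assumption on $A$, gives $i\in J$ with $d_i>0$. For $j=i$, the right side of (5.2) lies in $\mathcal K_i\setminus\{0\}$. By Lemma 2.1, $\zeta_i\in\operatorname{int}\mathcal K_i$.

Let $k\to j$ be an edge with $\zeta_k\in\operatorname{int}\mathcal K_k$ and $j\notin J$. A nonzero linear map sending $\mathcal K_k$ into the pointed cone $\mathcal K_j$ cannot vanish at an interior point. So the right side of (5.2) lies in $\mathcal K_j\setminus\{0\}$, and $\zeta_j\in\operatorname{int}\mathcal K_j$. Following the path from $i$, we reach $j\in S$ with $c_j^\top\zeta_j>0$. This contradicts $C\zeta=0$.

Now let the agents be scalar, and let the condition fail at $i$. Let $\mathcal U$ be the set of nodes reachable from $i$ after $J\setminus\{i\}$ is deleted. It contains $i$, misses $S$ and satisfies (4.7). The construction in case (b) of Theorem 4.3 makes every large $s_0$ a cone zero. ∎

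The defender usually does not know $J$. A digraph with more than $m$ nodes is *$m$-connected* if it is strongly connected after the deletion of any set of fewer than $m$ nodes.

**Corollary 5.2.** *Let $A$ be as in Theorem 5.1, with scalar agents, and let $1\le m<|\mathcal V|$. Say that $S$ protects against $m$ attacks if (4.3) holds for every $J$ with $|J|\le m$.*

1. *The set $S$ protects against $m$ attacks if and only if it meets every nonempty node set that has fewer than $m$ out-neighbors outside itself.*
2. *At least $m$ sensors are needed.*
3. *Every set of $m$ sensors protects against $m$ attacks if and only if the digraph is $m$-connected.*

*The sufficiency statements in 1 and 3 also hold for general agents (5.1).*

*Proof.* If the path condition fails at $i\in J$, the set $\mathcal U$ in the preceding proof misses $S$, and its outside out-neighbors lie in $J\setminus\{i\}$. Conversely, let $\mathcal U\ne\emptyset$ miss $S$ and have fewer than $m$ outside out-neighbors. Attacking these and one node of $\mathcal U$ violates the path condition. This proves 1. For 2, if $|S|<m$, attack $S$ and one further node.

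If the digraph is $m$-connected and $|S|=m$, deleting $J\setminus\{i\}$ leaves a strongly connected digraph that contains $i$ and a sensor. If it is not $m$-connected, some set $X$ of fewer than $m$ nodes separates a node $i\notin X$ from a node $j\notin X$. Enlarge $X$ to size $m-1$ without adding $i$ or $j$. Then $S=X\cup\{j\}$ fails against $J=X\cup\{i\}$. ∎

For $m=1$, part 3 gives the conclusion of [1] that any single sensor protects a strongly connected network. Vertex separators are already known to govern left invertibility for almost all weights [4]. Left invertibility, however, can fail at particular weights, and it does not exclude non-minimum phase zeros. Under the cone constraint, Corollary 5.2 holds for all weights and all attack signals.

## 6. Dynamic Covariance Systems

Over the positive semidefinite cone, a sensor can counter nearly two attacks. Let $M$ be a stable matrix, and consider

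$$\dot X=MX+XM^\top+\sum_{i=1}^md_i\,h_ih_i^\top,\qquad y_j=\ell_j^\top X\ell_j. \tag{6.1}$$

The attacker changes noise intensities, and the defender measures variances. If $M$ has order at least three, the operator $X\mapsto MX+XM^\top$ is never irreducible: an eigenvector $z$ of $M$ gives the boundary eigenvector $\operatorname{Re}(zz^*)$. Hence the covariance corollary of [1] does not apply to such a system, even with one attack.

Let $H$ have columns $h_i$ and let $\Gamma$ have rows $\ell_j^\top$. Put $G(z)=\Gamma(zI-M)^{-1}H$. A subscript $J$ selects columns. Ranks of transfer matrices are taken over the rational functions.

**Theorem 6.1.** *Let $M$ be stable. If $\operatorname{rank}G_J>|J|/2$ for every nonempty set $J$ of attacked channels, then (6.1) has no nonzero hidden face. Hence the placement is successful and (4.3) holds.*

*In particular, suppose that there are $k\le m$ sensors and every $k$ columns of $G$ are independent. Then the placement is successful against attacks on any set of at most $2k-1$ channels.*

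*Proof.* A solution of (4.1) consists of $X\succeq0$ with $X\ne0$ and $\Gamma X=0$, and a vector $d$ such that

$$0\preceq Y:=MX+XM^\top+\sum_id_ih_ih_i^\top\preceq sX.$$

By Lemma 4.4, the set $J=\{i:d_i\ne0\}$ is nonempty. Let $D=\operatorname{diag}(d_i)_{i\in J}$. Let the columns of $U$ form a basis of $\ker X$, which is nontrivial because $\Gamma\ne0$.

From $0\preceq Y\preceq sX$ we get $U^\top Y=0$, that is,

$$U^\top MX=-U^\top H_JDH_J^\top. \tag{6.2}$$

Multiplying by $U$ gives $(U^\top H_J)D(U^\top H_J)^\top=0$. Since $D$ is invertible, Sylvester's rank inequality yields $\operatorname{rank}U^\top H_J\le|J|/2$.

Put $\Phi=-DH_J^\top X^\dagger$, where $X^\dagger$ is the pseudoinverse. Multiplying (6.2) by $X^\dagger X$ shows that $U^\top(M-H_J\Phi)X=0$. Any row that annihilates $X$ lies in the row space of $U^\top$. So there are matrices $\bar M,\bar\Gamma$ with

$$U^\top(M-H_J\Phi)=\bar MU^\top,\qquad\Gamma=\bar\Gamma U^\top.$$

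The first identity reads $(zI-\bar M)U^\top=U^\top(zI-M)+U^\top H_J\Phi$. Multiply it on the right by $(zI-M)^{-1}H_J$ and on the left by $\bar\Gamma(zI-\bar M)^{-1}$. This gives

$$G_J(z)=\bar\Gamma(zI-\bar M)^{-1}\,U^\top H_J\,\big(I+\Phi(zI-M)^{-1}H_J\big).$$

Hence $\operatorname{rank}G_J\le|J|/2$, a contradiction. Theorem 4.3 now applies.

For the last statement, $\operatorname{rank}G_J=\min\{|J|,k\}>|J|/2$ whenever $1\le|J|\le2k-1$. ∎

## 7. Examples

**Example 7.1 (comparison with the rank condition).** Let $A=\mathbf 1\mathbf 1^\top-(n+1)I$, a stable positive system on the complete digraph, and let $2\le m<n$. If nodes $i$ and $j$ are both unmeasured, then

$$CR(s)(e_i-e_j)=\frac{C(e_i-e_j)}{s+n+1}=0.$$

So the rank condition of [1, Section 6] needs at least $n-1$ sensors to hold for all sets of $m$ attacked nodes. By Corollary 5.2, any $m$ sensors suffice against the attacks of Definition 3.1.

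**Example 7.2 (the cone constraint is essential).** Let $\dot x_1=-x_1+d$, let $\dot x_{j+1}=-x_{j+1}+3x_j$ for $j=1,2,3$, and let $y=x_1+x_4$. The transfer function $(s+1)^{-1}+27(s+1)^{-4}$ vanishes at $(1\pm3\sqrt3\,\mathrm i)/2$. Thus there are diverging attacks that do not show at the output. By Corollary 4.6, each of them drives some state variable negative.

**Example 7.3 (the number $2k-1$ is sharp).** Let $O$ be a $k\times k$ orthogonal matrix with no vanishing minor. Such a matrix exists, since each minor is analytic on the connected group $SO(k)$ and is nonzero at some signed permutation matrix in it. Set

$$M=\begin{bmatrix}I&-O^\top&0\\4O&-2I&0\\I&-O^\top&-I\end{bmatrix},\qquad X=\begin{bmatrix}I&O^\top&0\\O&I&0\\0&0&0\end{bmatrix}\succeq0.$$

Attack the first $2k$ coordinates and measure the last $k$. The characteristic polynomial of $M$ is $\chi^k$, where $\chi(z)=(z+1)(z^2+z+2)$, so $M$ is stable. Moreover,

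$$G(z)=\chi(z)^{-1}\begin{bmatrix}(z-2)I&-zO^\top\end{bmatrix},$$

and every $k$ columns of $G$ are independent. Yet $\Gamma X=0$ and

$$2X-MX-XM^\top=\operatorname{diag}(2I,-2I,0).$$

Thus $2$ is a cone zero, and $2k$ attacks defeat the placement.

**Example 7.4 (zeros alone do not decide success).** Let $\mathcal K=\mathcal K_1\times\mathbb R_+^2$, where

$$\mathcal K_1=\Big\{\xi\in\mathbb R^3:\begin{bmatrix}\xi_1&\xi_2\\\xi_2&\xi_3-\xi_1\end{bmatrix}\succeq0\Big\}.$$

With attack $u\in\mathbb R^3$ and output $y=\eta\in\mathbb R^2$, consider

$$\dot\xi=-\xi+u,\qquad\dot\eta_j=-\eta_j+(\xi_3-j\xi_2)+(ju_1-u_2),\quad j=1,2.$$

The matrix $A$ is stable. It is cross-positive because $\xi_3\ge2|\xi_2|$ on $\mathcal K_1$. The attack subspace meets $\operatorname{int}\mathcal K$, at $u=(1,0,2)$, so it has a basis in $\mathcal K$. The system is therefore of the form (2.4).

Zero output requires $u_1=\xi_2$ and $u_2=\xi_3$. A cone zero $s_0$ would then have $\xi=\xi_1(1,r,r^2)$ with $r=s_0+1$. The matrix defining $\mathcal K_1$ would have determinant $-\xi_1^2$, forcing $\xi=0$. Hence $\mathcal Z=\emptyset$. Nevertheless,

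$$\xi(t)=e^{t^2/2-t}\,(1,\ t,\ t^2+1),\qquad\eta\equiv0,$$

is a diverging trajectory in $\mathcal K$ with zero output. With several channels, excluding cone zeros is thus not enough against attacks that grow faster than every exponential.

## 8. Conclusion

We have extended the sensor placement theory of [1] from one real exponential attack to any number of cone-preserving attacks. For stable systems over any proper cone, cone zeros decide exactly whether attacks of exponential order are defeated. For semialgebraic cones, or for one channel, the absence of nonzero hidden faces gives a finite-horizon integral bound against all locally integrable attacks. That condition is exact under unknown dissipation, and it is exact for the nominal plant in the three cases of Theorem 4.3. For a general nominal plant facing superexponential attacks, we have proved only its sufficiency. An exact criterion in that case is left open.
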